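# Conditional symmetry in linear errors-in-variables regression models: a classification for positive densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum distance estimators of Geng and Koul (2022) for errors-in-variables regression require the measurement error $U$, given the surrogate $Z=X+U$, to be symmetric about some function of $Z$. We find all independent pairs $(X,U)$ with this property, in every dimension, when the logarithms of their densities are locally integrable. After a common linear change of coordinates and separate shifts, such a pair splits into independent blocks of four types. These are identically distributed vectors, normal variables, logarithms of generalized inverse Gaussian variables with a common index, and a family of quadratically twisted normal vectors. No moments or derivatives are assumed, and symmetry with positive probability implies symmetry at every value of $Z$. Under moment conditions and a symmetric regression error density, these are exactly the pairs in this class for which the calibrated least absolute deviation estimator is consistent at all nonzero slopes and all trimming sets. If $U$ has a bounded, continuous and positive density and the symmetry holds almost surely, then the classification covers every $X$ not concentrated on a hyperplane.

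*Keywords:* Heyde theorem, least absolute deviation, regression calibration, symmetric posterior, zero-one law.

## 1. Introduction

Regression calibration replaces an unobserved covariate $X$ by $h(Z):=E(X|Z)$, where $Z=X+U$ is its surrogate; see Carroll et al. (2006). In a linear errors-in-variables (EIVs) model this preserves the conditional mean of the response, which is all that least squares needs. Robust procedures need more. Geng and Koul (2022) carried the weighted empirical minimum distance (m.d.) estimators of Koul (2002) over to this model. Their class contains the least absolute deviation (LAD) estimator and an analog of the Hodges-Lehmann estimator. Their theory assumes that $U-E(U|Z)$ is conditionally symmetric, given $Z$, and in their examples both $X$ and $U$ are normal. The scope of the method thus depends on the following question. For which independent $X$ and $U$ is the conditional distribution of $X$, given $X+U$, symmetric about some point?

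The earlier results known to us fix the centre of symmetry, or the error distribution, or the form of both densities. Heyde (1970) characterized the normal law by the conditional symmetry of one linear form given another, and Feldman (2023) treated two random vectors in $\mathbb R^p$. These results concern a linear centre. Barnes et al. (2024, Theorem 3) allow an arbitrary centre, but take $U$ to be univariate normal. They show that symmetry on a set having an accumulation point forces $X$ to be normal. Soltan (2005) described the pairs of convex bodies whose translates have centrally symmetric intersections, which is the case of uniform distributions.

Croydon and Sasada (2020) found that certain products of generalized inverse Gaussian (GIG) laws are invariant under the discrete Korteweg-de Vries map, and Letac and Wesołowski (2022) proved a converse for that map. On the logarithmic scale the map is a reflection about one particular nonlinear function of $X+U$.

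In this paper both distributions and the centre are unknown, and the dimension is arbitrary. Section 2 lists all solutions whose log densities are locally integrable on $\mathbb R^p$. Three of the four families correspond to the examples of Heyde type and to the GIG laws. The fourth exists only when $p\ge2$. Its symmetry property and the completeness of the list appear to be new. Section 2 also treats an arbitrary nondegenerate $X$ when $U$ has a bounded, continuous and positive density, and densities supported on intervals when $p=1$. One consequence is that, for Laplace, logistic or Student measurement errors, the symmetry assumption holds only if such an $X$ is distributed as a translate of $U$.

Section 3 shows that, under moment conditions, the list is also necessary for the LAD estimator to be consistent at all nonzero slopes and all trimming sets. The longer proofs are in the Appendix.

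## 2. Conditional symmetry in the linear EIVs model

In this section we describe the model, the four families and the main results. Consider

$$
Y=X'\theta+\varepsilon,\qquad Z=X+U, \tag{2.1}
$$

where $\theta\in\mathbb R^p$ and $X,U,\varepsilon$ are mutually independent. A prime denotes the transpose and $\|\cdot\|$ the Euclidean norm. Our basic assumption is the following.

$$
X \text{ and } U \text{ have densities } f_X=e^{\phi},\ f_U=e^{\psi},\text{ with } \phi,\psi \text{ locally integrable on } \mathbb R^p. \tag{2.2}
$$

All positive continuous densities satisfy (2.2).

Let $\mathcal S$ be the set of those $z\in\mathbb R^p$ for which there are $a,b$ with $a+b=z$ and

$$
\phi(a+v)+\psi(b-v)=\phi(a-v)+\psi(b+v),\quad\text{for a.e. } v\in\mathbb R^p. \tag{2.3}
$$

Thus $z\in\mathcal S$ means that $f_X(x)f_U(z-x)$ is symmetric in $x$ about $a$. The set $\mathcal S$ is closed and the centre $a=a(z)$ is unique; see the Appendix. If $E\|X\|<\infty$, then $a=h$ a.e. on $\mathcal S$. Up to a null set of values of $z$, assumption (2.11) of Geng and Koul (2022) is the statement $P(Z\in\mathcal S)=1$.

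Call a pair of independent vectors $(X,U)$ *elementary* if it is of one of the following types.

**Type I.** The dimension is arbitrary, and $X$ and $U$ have the same distribution.

**Type II.** The dimension is 1, and $X$ and $U$ are nondegenerate normal r.v.'s.

**Type III.** The dimension is 1, and for some $\nu\in\mathbb R$,
$$
f_X(x)\propto\exp(\nu x-\alpha_1e^x-\beta_1e^{-x}),\qquad f_U(x)\propto\exp(\nu x-\alpha_2e^x-\beta_2e^{-x}).
$$
Here $\alpha_i,\beta_i\ge0$, with $\alpha_i>0$ if $\nu\ge0$ and $\beta_i>0$ if $\nu\le0$. Thus $e^X$ and $e^U$ are GIG r.v.'s with a common index. The gamma and inverse gamma cases are included.

**Type IV.** The dimension is $m+k$, with $m,k\ge1$, and
$$
X=\big(\lambda^{1/2}\xi_1,\ Q(\xi_1)+\lambda^{-1/2}\xi_2\big),\qquad U=\big(\mu^{1/2}\eta_1,\ Q(\eta_1)+\mu^{-1/2}\eta_2\big).
$$
Here $0<\lambda<1$, $\lambda\ne1/2$, $\mu:=1-\lambda$, and $\xi_1,\eta_1\in\mathbb R^m$, $\xi_2,\eta_2\in\mathbb R^k$ are independent standard normal vectors. The map $Q:\mathbb R^m\times\mathbb R^m\to\mathbb R^k$ is nonzero, symmetric and bilinear, and $Q(x):=Q(x,x)$.

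We say that $(X,U)$ is a *product of elementary pairs* if, for some nonsingular matrix $M$ and vectors $c_1,c_2$,
$$
MX+c_1=(X^{(1)},\dots,X^{(q)}),\qquad MU+c_2=(U^{(1)},\dots,U^{(q)}),
$$
where the $2q$ blocks are independent and every $(X^{(j)},U^{(j)})$ is elementary.

**Theorem 2.1.** *Let $X$ and $U$ be independent and satisfy (2.2). Then the following are equivalent.*

(a) $P(Z\in\mathcal S)>0$.

(b) $\mathcal S=\mathbb R^p$.

(c) $(X,U)$ *is a product of elementary pairs.*

*In this case the centre $a(z)$ is real analytic on $\mathbb R^p$.*

**Proof.** Clearly (b) implies (a). That (a) implies (c) is proved in the Appendix. Property (b) and the analyticity of $a$ are preserved by products, shifts and common linear maps. It remains to verify them for elementary pairs.

For Type I, $a(z)=z/2$. For Type II the conditional distribution is normal and $a$ is affine. For Type III,
$$
\phi(x)+\psi(z-x)=\text{const}+\nu z-(\alpha_1+\beta_2e^{-z})e^x-(\beta_1+\alpha_2e^z)e^{-x}.
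$$
Both coefficients in parentheses are positive, so this function is symmetric in $x$ about

$$
a(z)=\frac12\log\frac{\beta_1+\alpha_2e^{z}}{\alpha_1+\beta_2e^{-z}}. \tag{2.4}
$$

For Type IV, partition every vector as $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^k$. Then

$$
\phi(x)=\phi_1(x_1)-\frac{\|\lambda x_2-Q(x_1)\|^2}{2\lambda},\qquad \psi(x)=\psi_1(x_1)-\frac{\|\mu x_2-Q(x_1)\|^2}{2\mu}, \tag{2.5}
$$

where $\phi_1,\psi_1$ are the log densities of $X_1,U_1$, up to constants. Suppose that $a+b=z$ and

$$
Q(a_1-\lambda z_1,\cdot)=0,\qquad \lambda a_2-Q(a_1)=\mu b_2-Q(b_1)=:r. \tag{2.6}
$$

Let $w:=v_2-2Q(z_1,v_1)$. At $a+v$ and $b-v$, respectively, the vectors inside the two norms of (2.5) are $r-Q(v_1)+\lambda w$ and $r-Q(v_1)-\mu w$. Hence, for arbitrary $\phi_1$ and $\psi_1$,

$$
\phi(a+v)+\psi(b-v)=\phi_1(a_1+v_1)+\psi_1(b_1-v_1)-\frac{\|r-Q(v_1)\|^2}{2\lambda\mu}-\frac{\|w\|^2}{2}. \tag{2.7}
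$$

The last two terms are even in $v$. The choice

$$
a(z)=\big(\lambda z_1,\ \mu z_2+(\lambda-\mu)Q(z_1)\big) \tag{2.8}
$$

satisfies (2.6). For the normal $X_1,U_1$ of Type IV it also makes the sum of the first two terms even. □

**Remark 2.1.** The computation for Type III is a logarithmic form of the invariance found by Croydon and Sasada (2020). Densities like those of Type IV are known as twisted or banana shaped Gaussians; see Haario et al. (1999). Types III and IV have moments of all orders and can be shifted to have $EU=0$. They supply non-Gaussian models for the symmetry assumption of Geng and Koul (2022), with the explicit and generally nonlinear calibration functions (2.4) and (2.8).

If the error density is regular, then $X$ need not be assumed to have a density.

**Theorem 2.2.** *Let $X$ and $U$ be independent. Suppose that $U$ has a bounded, continuous and everywhere positive density, and that $X$ is not concentrated on a hyperplane. Then the conditional distribution of $X$, given $Z$, is a.s. symmetric about some point if and only if (2.2) holds and $(X,U)$ is a product of elementary pairs.*

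The next result shows how restrictive the assumption is when the error has heavy tails, or when its scale is allowed to vary.

**Corollary 2.1.** *Let $X$ and $U$ be independent and satisfy (2.2).*

(a) *Suppose that for every $t\ne0$ there is an $s>0$ with $E\exp(st'U)=\infty$. Then $P(Z\in\mathcal S)=0$, unless $X$ is distributed as a translate of $U$.*

(b) *Suppose that $p=1$ and that $(X,\sigma U)$ satisfies (a) of Theorem 2.1 for two different values of $\sigma>0$. Then $X$ and $U$ are normal.*

**Proof.** In Types II and IV the first coordinate of $U$ is normal. In Type III either $U$ or $-U$ has all positive exponential moments. Under the assumption of (a), therefore, only blocks of Type I can occur.

In (b), suppose that neither pair is of Type II. They cannot both be of Type I, because a nondegenerate law is not a translate of a properly rescaled copy of itself. Hence one is of Type III, up to scale and shifts, and $\partial^4\phi=\omega^2\partial^2\phi\neq0$ for some $\omega>0$. For a pair of Type I or III, the log density of $\sigma U$ then satisfies the same relation with the same $\omega$. This is possible for only one value of $\sigma$. □

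Part (a) applies to errors with independent Laplace or logistic coordinates, and to multivariate Student errors. By Theorem 2.2, for these errors almost sure symmetry forces $X$ to be distributed as a translate of $U$, provided only that $X$ is not concentrated on a hyperplane.

For a scalar covariate, allowing densities supported on intervals adds exactly one family.

**Proposition 2.1.** *Let $p=1$. Suppose that the independent r.v.'s $X,U$ have densities that vanish outside open intervals $J_1,J_2$, not both equal to $\mathbb R$, and have locally integrable logarithms on these intervals. Then the conditional distribution of $X$, given $Z$, is a.s. symmetric if and only if either $X$ is distributed as a translate of $U$, or both densities are proportional to $e^{\nu x}$ on their intervals, with the same $\nu$.*

**Remark 2.2.** Positive probability in Theorem 2.1(a) cannot be replaced by the requirement that $\mathcal S$ contain a hyperplane. To see this, take the product of a Type I pair with a centred normal $X$ and a Laplace $U$. The zero-one law also fails without positivity, since two densities on $(0,\infty)$ that agree only on $(0,1)$ give symmetry for $0<z<1$. For $p>1$ we do not classify the pairs in which $f_U$ vanishes on a set of positive measure.

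## 3. Consistency of m.d. estimators

In this section we show that the list of Section 2 is necessary as well as sufficient for consistency over all slopes and trimming sets. Assume that

$$
E\|X\|^2+E\|U\|^2<\infty,\quad \varepsilon \text{ has a density symmetric about } 0,\quad E|\varepsilon|^\delta<\infty \text{ for some } \delta>0. \tag{3.1}
$$

Let $h(z)=E(X|Z=z)$ be known and put $V:=h(Z)-X$. Then $Y=\theta'h(Z)+\zeta$, where $\zeta:=\varepsilon-\theta'V$. Let $(Y_i,Z_i)$, $1\le i\le n$, be a random sample from (2.1), and let $\mathcal C$ be a compact set of positive Lebesgue measure. Define
$$
S_n(t):=n^{-1}\sum_{i=1}^nI_{\mathcal C}(Z_i)h(Z_i)\,\mathrm{sgn}\big(Y_i-t'h(Z_i)\big),
$$
and let $\widetilde\theta_{\mathcal C}$ be any measurable minimizer of $\|S_n(t)\|$. This is the LAD estimator (2.7) of Geng and Koul (2022), with the trimming weights of their (3.3).

**Theorem 3.1.** *Fix the distributions of $X,U,\varepsilon$, and assume (2.1), (2.2) and (3.1). Then $\widetilde\theta_{\mathcal C}\to_p\theta$ for every $\theta\ne0$ and every such $\mathcal C$ if and only if $(X,U)$ is a product of elementary pairs.*

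**Proof.** Let $S(t):=ES_n(t)$. This function is continuous, because $Y$ has a conditional density given $Z$. Half spaces form a Vapnik-Chervonenkis class and $h(Z)$ is integrable, so $\sup_t\|S_n(t)-S(t)\|\to0$ a.s. With probability 1, at most $p$ residuals vanish at any $t$. The subgradient condition at a minimizer of $\sum_iI_{\mathcal C}(Z_i)|Y_i-t'h(Z_i)|$ therefore gives $\min_t\|S_n(t)\|\le pn^{-1}\max_i\|h(Z_i)\|\to0$ a.s. Hence

$$
S(\widetilde\theta_{\mathcal C})\to0\quad\text{a.s.} \tag{3.2}
$$

Also, $\mathrm{Cov}(e'h(Z),e'Z)=\mathrm{Var}(e'X)>0$ for $e\ne0$, so $e'h$ is not a.e. zero.

Suppose that $(X,U)$ is a product of elementary pairs and $\theta\ne0$. Given $Z$, the r.v. $\zeta$ is then symmetric and has an a.e. positive density. For $\|e\|=1$ and $r>0$,
$$
-e'S(\theta+re)=2E\Big[I_{\mathcal C}(Z)\,|e'h(Z)|\,I\big(0<\zeta<r|e'h(Z)|\big)\Big].
$$
The right hand side is nondecreasing in $r$ and continuous in $e$. It is positive, because $e'h$ agrees a.e. with a nonzero analytic function. Thus $\inf_{\|t-\theta\|\ge r}\|S(t)\|>0$, and (3.2) gives consistency.

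Conversely, consistency and (3.2) give $S(\theta)=0$. Since $\mathcal C$ is arbitrary, $h(Z)E[\mathrm{sgn}(\varepsilon-\theta'V)|Z]=0$ a.s., for each $\theta\neq0$. Use this for rational $\theta$, together with continuity in $\theta$. For a.e. $z$ with $h(z)\ne0$ we obtain
$$
E[\mathrm{sgn}(\varepsilon-\theta'V)|Z=z]=0,\quad\forall\,\theta\in\mathbb R^p .
$$
Fix such a $z$ and a $\theta$. Let $W$ be independent of $\varepsilon$ and have the conditional distribution of $\theta'V$. Replacing $\theta$ by $r\theta$ and using the symmetry of $\varepsilon$ yields
$$
P(W>0,\ |\varepsilon|<r|W|)=P(W<0,\ |\varepsilon|<r|W|),\quad\forall\,r>0.
$$
Thus the distributions of $-\log|W|$ on $\{W>0\}$ and on $\{W<0\}$ have the same convolution with the distribution of $\log|\varepsilon|$.

The function $s\mapsto E|\varepsilon|^s$ is analytic for $0<\mathrm{Re}\,s<\delta$, continuous on the closed strip, and equal to 1 at $s=0$. By the reflection principle it vanishes on no interval of the imaginary axis. The two measures therefore have the same Fourier transform, and $W$ is symmetric. A fractional moment plays a similar role in Burdick (1972).

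By the Cramér-Wold device, $V$ is symmetric given $Z=z$. Hence $P(Z\in\mathcal S)\ge P(h(Z)\ne0)>0$, and Theorem 2.1 applies. □

Theorem 3.1 does not exclude consistency for a particular $\theta$ or a particular trimming set when the pair is outside the list.

## Appendix

This section completes the proof of Theorem 2.1, and proves Theorem 2.2 and Proposition 2.1.

Derivatives of locally integrable functions are taken as generalized functions, and $\partial_e$ denotes the derivative in the direction $e$. We use three standard facts, the first two relative to a direct sum decomposition of $\mathbb R^p$.

1. If $g$ is locally integrable and $\partial_d\partial_eg=0$ whenever $d,e$ lie in different summands, then $g$ is a.e. a sum of locally integrable functions of the separate components. We then say that $g$ *splits*.
2. A generalized function *depends only on* one component if its derivatives along the other summands vanish. If this holds for two different components, then it is constant.
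3. If $g$ is locally integrable and $\partial_e^2g$ is affine, then on almost every line parallel to $e$, $g$ agrees a.e. with a polynomial having that second derivative.

**Lemma A.1.** *Let $\pi_z$, $z\in\mathbb R^p$, be a weakly continuous family of probability measures on $\mathbb R^p$. The set of $z$ for which $\pi_z$ has a centre of symmetry is closed. On this set the centre is unique and continuous.*

**Proof.** Two distinct centres would make $\pi_z$ invariant under a nonzero translation, which is impossible. A ball of mass greater than $1/2$ meets its reflection, and so contains the centre. Hence the centres are locally bounded. Any limit of centres is a centre of the limiting measure. The claims follow. □

Under (2.2), the Cauchy-Schwarz (C-S) inequality and the continuity of translation in $L_2$ show that $\{f_X(x)f_U(z-x)\}^{1/2}$ is integrable in $x$ for every $z$, and is $L_1$-continuous in $z$. Apply Lemma A.1 to these functions, normalized. It follows that $\mathcal S$ is closed and that $a$ is unique and continuous on $\mathcal S$.

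Until the end of the proof of Theorem 2.1, assume (2.2) and (a). Then $\mathcal S$ has positive Lebesgue measure.

**Lemma A.2.** *There are an open ball $\mathcal B$ and a nonempty set $\mathcal F\subset\mathcal S\cap\mathcal B$ with the following properties.*

(i) *On $\mathcal S\cap\mathcal B$ the centre agrees with a $C^\infty$ map on $\mathcal B$. We denote this map also by $a$, and its Jacobian matrix by $A$.*

(ii) *The rank of $2A-I_p$ is constant on $\mathcal F$.*

(iii) *Every neighbourhood of every point of $\mathcal F$ meets $\mathcal F$ in a set of positive measure.*

**Proof.** Let $z^*\in\mathcal S$ be a density point of $\mathcal S$, and put $a^*:=a(z^*)$ and $g(v):=\phi(a^*+v)+\psi(z^*-a^*-v)$. The function $g$ is even and $e^{g/2}$ is integrable, so no directional derivative of $g$ is zero. Its $p$ partial derivatives are thus linearly independent and odd. Choose odd test functions $\chi_1,\dots,\chi_p$ for which the matrix $(\langle\partial_ig,\chi_j\rangle)$ is nonsingular. The functions
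$$
(z,x)\mapsto\int\chi_j(v)\{\phi(x+v)+\psi(z-x-v)\}\,dv,\qquad 1\le j\le p,
$$
are $C^\infty$ and vanish at $(z,a(z))$ for $z\in\mathcal S$. Their Jacobian in $x$ at $(z^*,a^*)$ is the above matrix. The implicit function theorem and the continuity of $a$ on $\mathcal S$ give (i).

Now take a subset of $\mathcal S\cap\mathcal B$ of positive measure on which the rank is constant. Remove from it all rational balls that meet it in a null set. What remains is $\mathcal F$. □

By (iii), a smooth function that vanishes on $\mathcal F$ has zero gradient on $\mathcal F$, since otherwise its zero set would locally be a hypersurface. Consequently, *a smooth identity valid on $\mathcal F$ may be differentiated on $\mathcal F$ any number of times.* The same holds on the intersection of $\mathcal F$ with an open set.

For $z\in\mathcal B$ put $b(z):=z-a(z)$, $B:=I_p-A$, and
$$
\Phi(z,v):=\phi(a(z)+v),\qquad\Psi(z,v):=\psi(b(z)+v).
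$$
Let the superscripts $+$ and $-$ denote the even and odd parts in $v$. From now on $\partial_e$ acts on $v$, and $D_e$ is the directional derivative in $z$. Define
$$
\ell:=\Phi^++\Psi^+,\qquad O:=\Phi^-,\qquad\Gamma(d,e):=D_dD_ea .
$$
After integration against a test function of $v$, the functions $\Phi^\pm,\Psi^\pm$ are smooth in $z$, and
$$
D_e\Phi^\pm=\partial_{Ae}\Phi^\mp,\qquad D_e\Psi^\pm=\partial_{Be}\Psi^\mp .
$$

On $\mathcal F$, (2.3) says that $\Phi^-=\Psi^-$, so that $\ell=\phi(a+v)+\psi(b-v)$. Differentiating $\Phi^-=\Psi^-$ in $z$ gives $\partial_{Ae}\Phi^+=\partial_{Be}\Psi^+$. Because $A+B=I_p$, we obtain, on $\mathcal F$,

$$
\partial_e\Phi^+=\partial_{Be}\ell,\qquad\partial_e\Psi^+=\partial_{Ae}\ell, \tag{A.1}
$$

$$
D_e\ell=\partial_eO,\qquad D_eO=\partial_{BAe}\ell. \tag{A.2}
$$

Apply $\partial_d$ and $D_d$ in turn to the second identity of (A.1). This gives, on $\mathcal F$,

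$$
\partial_d\partial_{Ae}\ell=\partial_{Ad}\partial_e\ell, \tag{A.3}
$$

$$
(\partial_{Bd}\partial_e-\partial_d\partial_{Ae})O=\partial_{\Gamma(d,e)}\ell. \tag{A.4}
$$

Relations like (A.3) are used to decompose polynomial forms; see Harrison (1975). In the next lemma integrability supplies the required diagonalizability.

**Lemma A.3.** *At each $z\in\mathcal F$ the matrix $A$ is diagonalizable over $\mathbb R$, its eigenvalues lie in $(0,1)$, and $\ell$ splits along its eigenspaces.*

**Proof.** By the C-S inequality, $e^{\ell/2}$, $e^{\Phi^+}$ and $e^{\Psi^+}$ are integrable in $v$. Let $\bar\ell$ be the convolution of $\ell$ with a smooth compactly supported probability density, and let $H(v)$ be its Hessian. By Jensen's inequality $e^{\bar\ell/2}$ is integrable. By (A.3), $H(v)A=A'H(v)$ for all $v$.

Suppose that the linear span of the matrices $H(v)$ contains no positive definite matrix. By separation there is a nonnegative definite $R\ne0$ with $\mathrm{tr}(RH(v))\equiv0$. In suitable linear coordinates, $\bar\ell$ is then harmonic in its first $\mathrm{rank}(R)$ variables. Fix the other variables. By the mean value property and Jensen's inequality, the integral of $e^{\bar\ell/2}$ over a ball in the first variables is at least the volume of the ball times the value at its centre. This contradicts integrability.

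Hence $A$ is self-adjoint for some inner product, and so it is diagonalizable over $\mathbb R$. Let $L_\lambda:=\ker(A-\lambda I_p)$, and let $v_\lambda$ be the component of $v$ in $L_\lambda$. By (A.3), $\ell=\sum_\lambda\ell_\lambda(v_\lambda)$. By (A.1), up to constants,
$$
\Phi^+=\sum_\lambda(1-\lambda)\ell_\lambda(v_\lambda),\qquad\Psi^+=\sum_\lambda\lambda\,\ell_\lambda(v_\lambda).
$$
Thus, for each eigenvalue $\lambda$, the functions $e^{\ell_\lambda/2}$, $e^{\lambda\ell_\lambda}$ and $e^{(1-\lambda)\ell_\lambda}$ are integrable on $L_\lambda$. If $\lambda\le0$, then the sum of the first two is everywhere at least 1, which is impossible. Similarly $\lambda<1$. □

Fix $z\in\mathcal F$. For $\lambda\ne1/2$, define the subspace of Gaussian directions
$$
G_\lambda:=\{e\in L_\lambda:\ \partial_d\partial_e\ell\text{ is constant in } v,\ \forall\, d\in\mathbb R^p\}.
$$
The form $(d,e)\mapsto-\partial_d\partial_e\ell$ is positive definite on $G_\lambda$, because $e^{\ell/2}$ is integrable. Hence $L_\lambda=G_\lambda\oplus N_\lambda$, where
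$$
N_\lambda:=\{d\in L_\lambda:\ \partial_d\partial_e\ell=0,\ \forall\,e\in G_\lambda\}.
$$
Put
$$
G:=\bigoplus_{\lambda\ne1/2}G_\lambda,\qquad W_{1/2}:=L_{1/2},\qquad W_\lambda:=N_\lambda\oplus G_{1-\lambda}\quad(\lambda\ne1/2).
$$
The next lemma is the main step. The pairing of $\lambda$ with $1-\lambda$ in it is the source of Type IV.

**Lemma A.4.** *For each $z\in\mathcal F$, both $\phi$ and $\psi$ split along $\mathbb R^p=\bigoplus_\lambda W_\lambda$.*

**Proof.** Let $T(e_1,e_2,e_3):=\partial_{e_1}\partial_{e_2}\partial_{e_3}O$. This is symmetric and trilinear, and its values are even generalized functions of $v$. For $e_i\in L_{\lambda_i}$, (A.4) and Lemma A.3 give

$$
(1-\lambda_1-\lambda_2)\,T(e_1,e_2,e_3)=\partial_{e_3}\partial_\gamma\ell, \tag{A.5}
$$

where $\gamma$ is the component of $\Gamma(e_1,e_2)$ in $L_{\lambda_3}$. Call an index $i\in\{1,2,3\}$ *free* if the other two eigenvalues do not add up to 1. By (A.5), if $i$ is free, then $T(e_1,e_2,e_3)$ depends only on $v_{\lambda_i}$.

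*Step 1. If $\lambda_2=\lambda_3=1/2\ne\lambda_1$, then $T(e_1,e_2,e_3)=0$.*

Write $K:=2A-I_p$ in block form, relative to the fixed decomposition $L_{1/2}\oplus\bigoplus_{\lambda\ne1/2}L_\lambda$ taken at $z$. At $z$, the block $K_{22}$ is invertible and the other three blocks vanish. By Lemma A.2(ii), $K_{11}=K_{12}K_{22}^{-1}K_{21}$ on $\mathcal F$ near $z$. Differentiation gives $D_{e_1}K_{11}=0$ at $z$. Since $2\Gamma(e_1,e_2)=(D_{e_1}K)e_2$, we have $\gamma=0$ in (A.5).

*Step 2. If the $\lambda_i$ are not all equal, then $T(e_1,e_2,e_3)$ is constant.*

This is clear when two free indices have different eigenvalues. That is so when the three eigenvalues are distinct, since then at most one pair of them adds up to 1. Otherwise we may assume that $\lambda_1=\lambda_2=\lambda\ne\lambda_3$. The indices 1 and 3 are then both free, unless $\lambda=1/2$ or $\lambda_3=1-\lambda$. Step 1 covers the first case.

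In the second case $\lambda\ne1/2$, and $T(e_1,e_2,e_3)$ depends only on $v_{1-\lambda}$. For $e_4\in L_{1-\lambda}$, $T(e_3,e_4,e_2)$ likewise depends only on $v_\lambda$. Hence
$$
\partial_{e_4}T(e_1,e_2,e_3)=\partial_{e_1}T(e_3,e_4,e_2)
$$
is constant. It is also odd, so it is zero. Thus all derivatives of $T(e_1,e_2,e_3)$ vanish.

*Step 3. $T$ is constant whenever one of its arguments lies in $G$.*

By Step 2 it suffices to take $e_1,e_2\in L_\lambda$ and $e_3\in G_\lambda$. Then the right hand side of (A.5) is constant and $1-2\lambda\ne0$.

*Step 4. Let the index 3 be free, $\lambda_3\ne1/2$ and $e_3\in N_{\lambda_3}$. If the $\lambda_i$ are not all equal, or if $e_1\in G$, then $T(e_1,e_2,e_3)=0$.*

By Steps 2 and 3, $T(e_1,e_2,d)$ is constant for every $d\in L_{\lambda_3}$. Then (A.5) shows that $\gamma\in G_{\lambda_3}$, and so $\partial_{e_3}\partial_\gamma\ell=0$.

*Step 5. $T$ vanishes whenever two of its arguments lie in $G$.*

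Let $e\in G$. By (A.1) and Step 3, $\partial_e^2\Phi$ is an affine function $c+T(e,e,v)$. If $T(e,e,e)\ne0$, then $\Phi$ is a polynomial of degree three on almost every line parallel to $e$. If $T(e,e,e)=0$ but $T(e,e,\cdot)\ne0$, then $\Phi$ is a convex quadratic on almost all such lines in a half space. Both conclusions contradict the integrability of $e^\Phi$. Hence $T(e,e,\cdot)=0$, and polarization proves the claim.

*Step 6. Conclusion.*

Take a basis of $\mathbb R^p$ made of bases of $L_{1/2}$, the $N_\lambda$ and the $G_\lambda$. Let $e_1,e_2,e_3$ be basis vectors with $T(e_1,e_2,e_3)\ne0$. By Step 5, at most one of them lies in $G$. We claim that all three lie in the same $W_\lambda$.

Suppose that their eigenvalues all equal $\lambda$. Then either $\lambda=1/2$, or Step 4 shows that all three lie in $N_\lambda$.

Suppose that their eigenvalues are not all equal. By Step 4, every free index $i$ with $\lambda_i\ne1/2$ has $e_i\in G$, so there is at most one such index. This rules out having exactly one eigenvalue equal to $1/2$, and Step 1 rules out having two. Hence no eigenvalue is $1/2$, and at most one index is free. After relabelling, $\lambda_1=\lambda_2=\lambda$ and $\lambda_3=1-\lambda$. The index 3 is then free, so $e_3\in G_{1-\lambda}$ and $e_1,e_2\in N_\lambda$. This proves the claim.

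Now let $d,e$ be basis vectors in different spaces $W_\lambda$. By the claim $\partial_d\partial_eO$ is constant. Being odd, it is zero. Also $\partial_d\partial_e\ell=0$, by Lemma A.3 and the definition of $N_\lambda$. By (A.1) the same holds for $\Phi^+$ and $\Psi^+$. Since $\Phi=\Phi^++O$ and $\Psi=\Psi^++O$, the lemma follows. □

**Proof that (a) implies (c) in Theorem 2.1.** We use induction on $p$. Suppose that $\phi$ and $\psi$ split along a common nontrivial decomposition. Each factor then satisfies (2.2), and $\mathcal S$ is the product of the symmetry sets of the factors. These sets have positive measure, and the induction hypothesis applies.

We may therefore assume that there is no such decomposition, which is automatic for $p=1$. We call the pair *indecomposable*. By Lemma A.4, at each $z\in\mathcal F$ we have $\mathbb R^p=W_\lambda$ for a single $\lambda$. The following four cases are exhaustive.

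*Case 1. At some $z\in\mathcal F$, $\mathbb R^p=L_{1/2}$.* By (A.1), $\Phi^+-\Psi^+$ is constant. Since $\Phi^-=\Psi^-$ and both $e^\Phi$ and $e^\Psi$ are densities, $\Phi=\Psi$. This is Type I, up to shifts.

*Case 2. At some $z\in\mathcal F$, $\mathbb R^p=G_{1-\lambda}$.* Then $\ell$ is quadratic, and $O$ is linear by Step 5. By (A.1), $X$ and $U$ are normal with proportional covariance matrices. Indecomposability gives $p=1$ and Type II.

*Case 3. At every $z\in\mathcal F$, $\mathbb R^p=N_{\lambda(z)}$.* Here $A=\lambda(z)I_p$ on $\mathcal F$, where $\lambda(z):=\mathrm{tr}A(z)/p$ is smooth and differs from $0$, $1/2$ and $1$ on $\mathcal F$. Differentiation gives
$$
\Gamma(d,e)=(D_d\lambda)e=(D_e\lambda)d\quad\text{on }\mathcal F.
$$
If $p\ge2$, this forces $\Gamma=0$ on $\mathcal F$. Then (A.4) gives $\partial_d\partial_eO=0$ on $\mathcal F$. Differentiate this in $z$ and use (A.2). All third derivatives of $\ell$ vanish, which contradicts $G_\lambda=\{0\}$. Hence $p=1$.

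Now (A.4) reads $\partial^2O=\rho\,\partial\ell$, where $\rho(z):=D^2a/(1-2\lambda)$ is smooth near $\mathcal F$. Differentiate in $z$ and use (A.2) to obtain
$$
\lambda(1-\lambda)\,\partial^3\ell=(D\rho)\,\partial\ell+\rho\,\partial^2O=(D\rho+\rho^2)\,\partial\ell .
$$
Fix $z\in\mathcal F$. Then $\partial\ell$ solves $\partial^2y=\kappa y$ for a constant $\kappa$. So do
$$
\partial^2\Phi=(1-\lambda)\partial^2\ell+\rho\,\partial\ell\quad\text{and}\quad\partial^2\Psi=\lambda\,\partial^2\ell+\rho\,\partial\ell .
$$
Generalized solutions of this equation are classical.

If $\kappa<0$, then $\phi$ is an affine function plus a bounded one, and $e^\phi$ is not integrable. If $\kappa=0$, then $\phi$ and $\psi$ are polynomials of degree at most three, and integrability gives Type II. If $\kappa>0$, then after a common rescaling $\phi$ and $\psi$ are linear combinations of $1,x,e^x,e^{-x}$. Their coefficients of $x$ agree, because $\Phi^-=\Psi^-$. Integrability imposes the sign conditions of Type III.

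*Case 4. At some $z^0\in\mathcal F$, $\mathbb R^p=N_\lambda\oplus G_\mu$, with $\mu=1-\lambda$ and both summands nonzero.* Choose coordinates $v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^k$ on these two spaces in which $\ell=\ell_\lambda(v_1)-\|v_2\|^2/2$ at $z^0$. Write $\nabla_2$ for the gradient in $v_2$. By Steps 3 and 5, the even function $\nabla_2O$ equals $c+Q(v_1)$ at $z^0$, for a vector $c$ and a symmetric bilinear map $Q$. By (A.1), at $z^0$,
$$
\nabla_2\Phi=c+Q(v_1)-\lambda v_2,\qquad\nabla_2\Psi=c+Q(v_1)-\mu v_2 .
$$
Subtract $a(z^0)+(0,c/\lambda)$ from $X$ and $b(z^0)+(0,c/\mu)$ from $U$. Then (2.5) holds with some locally integrable $\phi_1,\psi_1$, and $z^0_1=a_1(z^0)=0$. It remains to identify $\phi_1$ and $\psi_1$.

We first prove (2.6) for $z\in\mathcal F$ near $z^0$. By (2.5),
$$
\nabla_2\ell=\{\mu b_2-Q(b_1)\}-\{\lambda a_2-Q(a_1)\}+2Q(z_1,v_1)-v_2,\qquad\nabla_2\Psi^+=2Q(b_1,v_1)-\mu v_2 .
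$$
Because $\nabla_2\ell$ is odd, the second equation of (2.6) holds.

Let $e=(0,e_2)$ and write $Ae=(d_1,d_2)$. By (A.1), $\partial_{(d_1,0)}\ell=\partial_e\Psi^+-\partial_{(0,d_2)}\ell$, which is linear in $v$. Consider the linear map sending $d_1$ to the Hessian of $\partial_{(d_1,0)}\ell$. It is injective at $z^0$, because $G_\lambda=\{0\}$ there. Injectivity can be checked with finitely many test functions, so it persists near $z^0$. Hence $d_1=0$, and (A.1) becomes
$$
d_2'\{2Q(z_1,v_1)-v_2\}=e_2'\{2Q(b_1,v_1)-\mu v_2\}.
$$
Thus $d_2=\mu e_2$ and $Q(b_1-\mu z_1,\cdot)=0$. This is the first equation of (2.6).

By (2.7), for these $z$ the marginal pair $(X_1,U_1)$ satisfies (2.3) at $z_1$, with centre $a_1(z)$. Its symmetry set therefore has positive measure. By the induction hypothesis it is a product of elementary pairs, and so it has an analytic centre $\bar a$. We have $\bar a(z_1)=a_1(z)$ on $\mathcal F$ near $z^0$. Differentiate this at $z^0$, and extend the first equation of (2.6) by analyticity. This gives

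$$
\bar a(0)=0,\qquad D\bar a(0)=\lambda I_m,\qquad Q(\bar a(z_1)-\lambda z_1,\cdot)=0,\quad\forall\,z_1\in\mathbb R^m. \tag{A.6}
$$

The Jacobian of a Type I centre is one half of the identity. By (2.8), that of a Type IV centre has two distinct eigenvalues at every point. So (A.6) excludes both types from $(X_1,U_1)$. After a linear change of $x_1$, which preserves the form (2.5), its coordinates are thus independent pairs of Type II or III, up to shifts.

Let $u_j$ be the $j$th unit vector of $\mathbb R^m$, and let $\bar a_j$ be the centre of the $j$th pair. Differentiating the last identity in (A.6) gives $(D\bar a_j-\lambda)Q(u_j,\cdot)\equiv0$. For Type III, (2.4) shows that $D\bar a_j$ tends at $+\infty$ to $0$, $1/2$ or $1$, and none of these equals $\lambda$. Then $Q(u_j,\cdot)=0$, and the $j$th coordinate splits off from $\phi$ and $\psi$. This contradicts indecomposability. Hence all coordinates of $X_1$ and $U_1$ are normal.

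After rescaling these coordinates, the first two identities in (A.6) give
$$
X_1=\lambda s+\lambda^{1/2}\xi_1,\qquad U_1=\mu s+\mu^{1/2}\eta_1,
$$
for some $s\in\mathbb R^m$. By (2.5),
$$
X_2-2Q(s,X_1)=-\lambda Q(s)+Q(\xi_1)+\lambda^{-1/2}\xi_2,
$$
$$
U_2-2Q(s,U_1)=-\mu Q(s)+Q(\eta_1)+\mu^{-1/2}\eta_2,
$$
where $\xi_1,\xi_2,\eta_1,\eta_2$ are independent standard normal vectors. Indecomposability gives $Q\ne0$. The common linear map $(x_1,x_2)\mapsto(x_1,x_2-2Q(s,x_1))$, followed by shifts, therefore produces a pair of Type IV. This completes the proof of Theorem 2.1. □

**Proof of Theorem 2.2.** By Theorem 2.1, it suffices to show that almost sure symmetry implies (2.2). Let $P_X$ be the distribution of $X$. The conditional distributions $\pi_z(dx)\propto f_U(z-x)P_X(dx)$ are weakly continuous in $z$, and $Z$ has a positive density. By Lemma A.1, every $\pi_z$ is symmetric, with a continuous centre $a(z)$.

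Call an affine bijection *admissible* if the image of $P_X$ under it has a positive continuous density with respect to $P_X$. The admissible maps form a group. By the symmetry of $\pi_z$, each reflection $x\mapsto2a(z)-x$ is admissible. Hence so is translation by any element of the additive group $\mathcal H$ generated by the vectors $2\{a(z)-a(0)\}$. This group is path connected. By the theorem of Yamabe (1950), a path connected subgroup of $\mathbb R^p$ is a linear subspace.

Suppose that $\mathcal H\ne\mathbb R^p$. Then $t'a(z)\equiv c$ for some $t\ne0$, and $W:=t'X-c$ is conditionally symmetric about 0, given $Z$. Therefore
$$
0=E\big[e^{is(t'Z-c)}\sin(sW)\big]=E\big[e^{ist'U}\big]\,E\big[e^{isW}\sin(sW)\big],\quad s\in\mathbb R.
$$
The first factor is nonzero for small $s$. Taking the imaginary part of the second gives $E\sin^2(sW)=0$ for all small $s$. Thus $W=0$ a.s., contrary to the assumption on $X$.

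All translations are therefore admissible. For a Borel set $C$, the integral $\int P_X(C-t)\,dt$ equals the Lebesgue measure $|C|$. It follows that $P_X$ is equivalent to Lebesgue measure. Write its density as $e^\phi$. For each $t$, the difference $\phi(\cdot+t)-\phi$ agrees a.e. with a continuous function.

Let $C$ be a ball centred at 0, and put $m(t):=\operatorname{ess\,sup}_{x\in C}|\phi(x+t)-\phi(x)|$. This function is finite and measurable. Choose $r$ so large that each of the sets $\{t\in2C:m(t)>r\}$ and $\{y\in C:|\phi(y)|>r\}$ has measure less than $|C|/2$. By the Fubini Theorem, for a.e. $x\in C$ we have $|\phi(y)-\phi(x)|\le m(y-x)$ for a.e. $y$. The points $y\in C$ with $m(y-x)\le r$ and $|\phi(y)|\le r$ form a set of positive measure. Hence $|\phi|\le2r$ a.e. on $C$, and (2.2) holds. □

**Proof of Proposition 2.1.** In the first family the symmetry follows by interchanging $X$ and $U$, after a shift. In the second the conditional distribution is uniform on an interval.

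Conversely, assume almost sure symmetry, and let $\phi,\psi$ be the log densities. For a.e. $z\in J_1+J_2$, the interval $J_1\cap(z-J_2)$ is symmetric and is not $\mathbb R$. It is thus bounded, and the centre is its midpoint. After interchanging, reflecting and shifting the variables, we may take $J_1=(0,s)$, and either $J_2=(0,t)$ with $s\le t\le\infty$, or $J_2=\mathbb R$ with $s<\infty$.

Suppose that $J_2=(0,t)$. For $0<z<s$ the centre is $z/2$. Hence $(\phi-\psi)(x)=(\phi-\psi)(y)$ for a.e. positive $x,y$ with $x+y<s$, so $\phi-\psi$ is constant on $J_1$. This settles the case $s=t$.

In the remaining cases $s<\infty$, and there is an open interval of $z$ for which $[z-s,z]\subset J_2$. For these $z$ the centre is $s/2$, so that a.e.
$$
\phi(x)+\psi(z-x)=\phi(s-x)+\psi(z-s+x),\qquad0<x<s.
$$
Apply $\partial_z(\partial_z-\partial_x)$ to this identity. The second derivative of $\psi$ vanishes on $J_2$, so $\psi$ is affine there. This excludes $J_2=\mathbb R$. Since $\phi-\psi$ is constant on $J_1$, $\phi$ is affine with the same slope. □
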